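\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Sw}{\mathrm{Switches}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online learning with limited switching and limited randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far algorithms for prediction from experts with limited switching can be derandomized. First, we consider the guarantee of Altschuler and Talwar: over $T$ iterations with $n$ actions, regret and number of switches are both $O(\sqrt{T\log n\log(1/\delta)})$ with probability $1-\delta$. For $\delta$ below a universal constant, we show that $\log_2(n\sqrt T/\delta)$ random bits are necessary and sufficient, up to an additive $O(\log\log(n/\delta))$. Switching is responsible for the $\sqrt T$: the regret guarantee alone takes $\log_2((n\log T)/\delta)$ bits, with the same additive error.

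Next, we find up to constant factors how many deterministic strategies must be mixed to obtain expected regret $\eps T$. With a budget of $S$ switches the answer is $\Theta(n\log\frac1\eps+\frac{n}{\eps^2S})$. With switching costs it is $\Theta(n\log\frac1\eps)$. Both hold down to the order of the minimax regret. Thus the two settings, which are known to be equivalent when randomness is free, are exponentially far apart in this measure.
\end{abstract}

\section{Introduction}

Prediction from experts (PFE) is the basic model of online learning over a finite action set. There are $n\ge2$ actions and $T$ iterations. In iteration $t$ the algorithm plays an action $i_t$, pays $\ell_t(i_t)$, and then sees the whole loss vector $\ell_t\in[0,1]^n$. We would like to keep two quantities small:
\[
\Reg:=\sum_{t=1}^T\ell_t(i_t)-\min_{i}\sum_{t=1}^T\ell_t(i),
\qquad
\Sw:=\sum_{t=2}^T\mathbf 1(i_t\ne i_{t-1}).
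\]
With a \emph{switching cost} $c\ge1$, the objective is $\Reg+c\cdot\Sw$. With a \emph{switching budget} $S\le T$, the objective is $\Reg$, and $\Sw\le S$ must hold on every run. \citet{AT} gave the first high-probability guarantees for these problems, and used them to show that the two settings are equivalent up to logarithmic factors.

\paragraph{Randomness as a resource.}
A deterministic algorithm, which we call a \emph{strategy}, can be forced to have linear regret. A randomized algorithm is a mixture of strategies. We call the number of strategies in the mixture its \emph{size}, and their probabilities its \emph{weights}. An algorithm that tosses at most $b$ fair coins, at times of its choosing, is a mixture of $2^b$ equally likely strategies, and conversely. So size measures seed length on an exponential scale, while also allowing unequal weights.

Size has a meaning that involves no randomness at all. An investor divides her capital among $k$ accounts of fixed sizes, and each account follows one advisor at a time. Expected regret is then the regret of the whole portfolio. A switching cost is a fee proportional to the amount moved, and a switching budget limits the number of transfers of each account. A high-probability guarantee asks that nearly every account do well by itself. We ask how many accounts she needs.

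\paragraph{Remark about the adversary.}
The adversary is oblivious throughout, and every guarantee is required on every fixed loss sequence. Our lower bounds construct such a sequence in advance by simulating all strategies of the mixture. They never see which one is drawn.

\subsection{Previous work}

\paragraph{Previous work on limited switching.}
The minimax expected switching-cost regret has order $\sqrt{cT\log n}$ \citep{KV,GVW,DLN}. \citet{AT} bounded both regret and switches by $O(\sqrt{T\log n\log(1/\delta)})$ with probability $1-\delta$. For budgets they proved the expected regret lower bound
\begin{equation}\label{eq:AT}
\Omega\left(\min\left\{T,\ \sqrt{T\log n}+\frac{T\log n}{S}\right\}\right),
\end{equation}
and matched it up to a factor $\log T$. Their algorithms draw $n$ real-valued perturbations at every restart, or toss $n$ coins in every iteration. More recently, \citet{KST} studied a different resource, the number of distinct experts played.

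\citet{CYLK} showed that a deterministic player in online linear optimization who changes her point fewer than $K$ times has minimax regret $\Theta(T/\sqrt K)$. The action distribution of an $S$-budget algorithm of size $k$ changes at most $kS$ times. Their one-dimensional bound therefore implies that expected regret $\eps T$ requires $k=\Omega(1/(\eps^2S))$. This gives neither the dependence on $n$ nor a bound for high-probability guarantees.

\paragraph{Previous work on limited randomness.}
Online algorithms with short seeds were introduced in competitive analysis by \citet{RWS}. Repeated games with bounded entropy, against an opponent who sees the past actions, were studied by \citet{NO}. The closest work is that of \citet{CM}. They round any fractional algorithm for metrical task systems to $n^2/\eps$ equally likely strategies, and lose a factor $1+\eps$ in expected cost. Applied to exponential weights, their rounding gives expected switching-cost regret $\eps T$ with size $O(n^2/\eps)$. It controls averages over the strategies, so it does not yield a hard budget or a tail bound.

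\begin{table}[h]
\centering
\caption{Size needed for regret $\eps T$, up to constant factors. Here $\Lambda=\log(n/\delta)$. The last two columns are proved in this paper.}
\vspace{2mm}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
& \textbf{Earlier} & \textbf{Lower bound} & \textbf{Upper bound}\\ \hline
Cost $c$, expectation & $\le n^2/\eps$ & $n\log\frac1\eps$ & $n\log\frac1\eps$\\ \hline
Budget $S$, expectation & $\ge\frac1{\eps^2S}$ & $n\log\frac1\eps+\frac n{\eps^2S}$ & $n\log\frac1\eps+\frac n{\eps^2S}$\\ \hline
Budget $S$, prob.\ $1-\delta$ & -- & $\frac n\delta\big(\frac{\log(1/\eps)}{\log n}+\frac1{\eps^2S}\big)$ & $\frac n\delta\big(\log\frac\Lambda\eps+\frac{\Lambda^2}{\eps^2S}\big)$\\ \hline
\end{tabular}
\end{table}

\subsection{Our contributions}

In Section~\ref{sec:hp} we determine the seed length needed for a high-probability guarantee, for every budget and regret level, up to an additive $2\log_2\log(n/\delta)+O(1)$. For fixed $n$ and small fixed $\delta$, regret $O(\sqrt T)$ takes $\log_2\log T\pm O(1)$ bits. Asking also for $O(\sqrt T)$ switches raises this to $\frac12\log_2T\pm O(1)$.

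In Sections~\ref{sec:budget} and~\ref{sec:cost} we determine up to constant factors the size needed for guarantees in expectation, with budgets and with costs. With budgets, restricting the size to $k$ adds a term $T\sqrt{n/(kS)}$ to the minimax rate. With costs, the minimax rate is attained with $O(n\log T)$ strategies and $\log_2n+O(1)$ coin tosses on average. Section~\ref{sec:duality} compares the two settings.

\subsection{Notation}

Logarithms are natural unless a base is shown. Strategies are indexed by $a$ and have weights $w_a$. An \emph{$S$-budget algorithm} is one whose strategies never switch more than $S$ times. In the theorems, $C$ is a sufficiently large universal constant, and all implied constants are universal.

We describe an algorithm as a deterministic rule that places all of its strategies on actions in each iteration. Each strategy can carry out its own part, since it sees every loss vector and can simulate the rule. \emph{Hedge with rate $\theta$} is the distribution $q_t(i)\propto\exp(-\theta\sum_{s<t}\ell_s(i))$. It satisfies \citep[Theorem~2.2]{CL}
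\begin{equation}\label{eq:hedge}
\sum_t\ip{q_t}{\ell_t}-\min_i\sum_t\ell_t(i)\le\frac{\log n}\theta+\frac{\theta T}8 .
\end{equation}

\section{High-probability PFE: the number of random bits}\label{sec:hp}

This section concerns algorithms that satisfy, on every loss sequence,
\begin{equation}\label{eq:hp}
\Prob\left(\Reg\le\eps T\ \text{ and }\ \Sw\le S\right)\ge1-\delta .
\end{equation}

\begin{theorem}\label{thm:hp}
Let $\delta\le1/C$, $\Lambda:=\log(n/\delta)$, and $C(\sqrt{\Lambda/T}+\Lambda/S)\le\eps\le1/C$.
\begin{itemize}
\item \emph{Lower bound:} Every algorithm satisfying~\eqref{eq:hp} has size
\[
\Omega\left(\frac n\delta\left(\frac{\log(1/\eps)}{\log n}+\frac1{\eps^2S}\right)\right).
\]
\item \emph{Upper bound:} For every integer $k\ge C\frac n\delta\big(\log\frac\Lambda\eps+\frac{\Lambda^2}{\eps^2S}\big)$, some $S$-budget algorithm with $k$ equally likely strategies satisfies~\eqref{eq:hp}.
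\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:bits}
Let $R:=C'\sqrt{T\log n\log(1/\delta)}$ for a large enough constant $C'$, and suppose that $\delta\le1/C$ and $R\le T/C$. Up to an additive $O(\log\log(n/\delta))$, the least number of random bits with which one can guarantee, with probability $1-\delta$,
\begin{itemize}
\item both $\Reg\le R$ and $\Sw\le R$, is $\log_2(n\sqrt T/\delta)$;
\item only $\Reg\le R$, is $\log_2((n\log T)/\delta)$.
\end{itemize}
\end{corollary}
\begin{proof}
Since $\Lambda\le3\log n\log(1/\delta)$, Theorem~\ref{thm:hp} applies with $\eps=R/T$ and with $S=\lfloor R\rfloor$ or $S=T$. Both of its bounds are within a factor $\Lambda^{O(1)}$ of $n\sqrt T/\delta$ in the first case, and of $(n\log T)/\delta$ in the second. For the upper bound take $k$ to be a power of two.
\end{proof}

Subsections~\ref{sub:frame}--\ref{sub:volume} prove the lower bound, and Subsections~\ref{sub:round}--\ref{sub:alg} prove the upper bound.

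\subsection{Framework for harming a constant fraction of the strategies}\label{sub:frame}

Making the average regret large is not enough, because the algorithm could put all of it on a few strategies. We will instead drive up a soft minimum of the regrets.

Fix an algorithm of size $k$. Until the end of Subsection~\ref{sub:volume} we need only $T^{-1/2}\le\eps\le1/300$. Set
\[
d:=\lfloor n/2\rfloor,\qquad \sigma:=16\eps T,\qquad \theta:=\frac1{64\sigma}.
\]
Group the actions into $d$ pairs. A vector $x\in[-1,1]^d$ encodes the losses $(1\pm x_j)/2$ on pair $j$, and loss $1/2$ on the unpaired action if there is one. Each action then corresponds to a vector $v\in\R^d$, either a signed basis vector or zero, and has loss $(1+\ip vx)/2$.

A \emph{history} is a sequence $h=(x_1,\dots,x_t)$ in $\{\pm1\}^d$ of length $|h|=t\le T$. We extend it to a full loss sequence by appending zero vectors. Its \emph{state} is $z_h=(X,Y)\in\R^d\times\R^k$, where $X=\sum_sx_s$ and $Y_a=\sum_s\ip{v_{a,s}}{x_s}$, and $v_{a,s}$ is the action of strategy $a$ in iteration $s$. The regret of strategy $a$ is $(Y_a+\|X\|_\infty)/2$. Define
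\[
G(Y):=-\frac1\theta\log\sum_aw_ae^{-\theta Y_a},\qquad
\phi(X,Y):=G(Y)+\frac1d\sum_{j=1}^dg(X_j),
\]
where $g(y)=y^2/(2\sigma)$ for $|y|\le\sigma$ and $g(y)=|y|-\sigma/2$ otherwise. Call a history \emph{bad} if $G(Y)+\|X\|_\infty\ge\sigma/4$.

Given any point $(X,Y)$ and actions $(v_a)$, let $\pi$ be the distribution $\pi_a\propto w_ae^{-\theta Y_a}$, and put
\[
D:=\frac X{\sigma d}+\sum_a\pi_av_a\in\R^d .
\]
The \emph{mass} of a pair is the $\pi$-probability of the strategies that play in it.

\begin{lemma}\label{lem:frame}
Let $c_0:=1-e^{-1/512}$.
\begin{enumerate}
\item[(a)] On a bad history, $\E[\Reg]\ge2\eps T$ and $\Prob(\Reg>\eps T)\ge c_0$.
\item[(b)] On a history that is not bad, $\phi<\sigma/4$. If moreover $\|X\|_\infty\ge\sigma/2$, then $\phi<-\sigma/8$.
\item[(c)] At any point with $\|X\|_\infty\le\sigma-1$, an iteration with $x=\operatorname{sign}(D)$ increases $\phi$ by at least $\|D\|_1$. Here $\operatorname{sign}(0):=1$.
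\end{enumerate}
\end{lemma}
\begin{proof}
(a) Badness says that $\E[e^{-2\theta\,\Reg}]\le e^{-\theta\sigma/4}$. Jensen's inequality gives $\E[\Reg]\ge\sigma/8$. Markov's inequality gives $\Prob(\Reg\le\sigma/16)\le e^{-\theta\sigma/8}=e^{-1/512}$.

(b) With $y=\|X\|_\infty$ we have $\phi\le G+g(y)<\sigma/4-(y-g(y))$. The function $y-g(y)$ is nonnegative and nondecreasing for $y\ge0$, and equals $3\sigma/8$ at $y=\sigma/2$.

(c) The second term of $\phi$ increases by exactly $\ip Xx/(\sigma d)+1/(2\sigma)$. By Hoeffding's lemma, $G$ increases by at least $\sum_a\pi_a\ip{v_a}x-\theta/2$. The sum is at least $\ip Dx=\|D\|_1$.
\end{proof}

\subsection{Lower bound from limited switching}

The rule $x=\operatorname{sign}(D)$ is the one-dimensional adversary of \citet{CYLK}, run on all pairs at once and against the reweighted mixture $\pi$. It pushes each $D_j$ away from zero. On a pair of small mass the reweighting is too slow to resist, so the algorithm must spend a switch to bring $D_j$ back.

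\begin{lemma}\label{lem:switch}
An $S$-budget algorithm with no bad history has size $k=\Omega(n/(\eps^2S))$.
\end{lemma}
\begin{proof}
Play $x=\operatorname{sign}(D)$ in every iteration. Initially $\phi=0$. By induction using Lemma~\ref{lem:frame}(b,c), we always have $\phi\ge0$ and $\|X\|_\infty<\sigma/2$, and each iteration adds at least $\|D\|_1$ to $\phi$.

Let $\tau:=\lceil16\sigma^2/T\rceil$, so that $2\le\tau\le17\sigma^2/T\le\sigma\le T$. We show that $kS>dT/(32\tau)$, which proves the lemma. Suppose otherwise. The game contains at least $T/(2\tau)$ disjoint windows of $\tau$ iterations. At most $8kS/d\le T/(4\tau)$ of them contain more than $d/8$ switches, counted over all strategies. Call the others \emph{quiet}. There are at least $T/(4\tau)$ quiet windows.

In a quiet window, at most $d/4$ pairs are involved in a switch, and at most $d/4$ pairs start with mass above $4/d$. Let $j$ be one of the remaining pairs, of which there are at least $d/2$. Each $\pi_a$ changes by a factor between $e^{-2\theta}$ and $e^{2\theta}$ per iteration, so the mass of $j$ stays below $8/d$ throughout the window. Hence coordinate $j$ of $\sum_a\pi_av_a$ changes by at most $4\theta\cdot8/d=1/(2\sigma d)$ per iteration. Meanwhile $X_j/(\sigma d)$ moves by $1/(\sigma d)$ in the direction $\operatorname{sign}(D_j)$. So $|D_j|$ grows by at least $1/(2\sigma d)$ per iteration, and the window adds at least
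\[
\frac d2\cdot\frac1{2\sigma d}\cdot\frac{\tau(\tau-1)}2\ge\frac{\tau^2}{16\sigma}
\]
to $\phi$. At the end of the game $\phi\ge\tau T/(64\sigma)\ge\sigma/4$, contradicting Lemma~\ref{lem:frame}(b).
\end{proof}

\subsection{Lower bound with unlimited switching}\label{sub:volume}

When switches are free, the algorithm may be able to steer $\pi$ so that $D$ stays close to zero. We show that a small algorithm cannot do this for all translates of $\phi$ at once. The perturbation argument is modeled on Jensen's lemma from the theory of viscosity solutions \citep{CIL}, but it uses no result from that theory.

\begin{lemma}\label{lem:volume}
If $\eps\le1/C$, an algorithm with no bad history has size $k=\Omega(n\log(1/\eps)/\log n)$.
\end{lemma}
\begin{proof}
Let $\rho:=\sigma/32$ and $\mu:=\sigma/T=16\eps$. For $\xi\in\R^{d+k}$ define
\[
V(\xi):=\max_h\left\{\phi(z_h+\xi)-\mu|h|\right\},
\]
where the maximum is over the finite set of histories. Let $\xi\in Q:=[-\rho,\rho]^{d+k}$, and let $h$ be a maximizer. The function $\phi$ is $2$-Lipschitz in the sup norm, so comparison with the empty history gives $\phi(z_h)\ge\mu|h|-\sigma/8$. By Lemma~\ref{lem:frame}(b), $|h|<T$ and $\|X\|_\infty<\sigma/2$.

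Let $v=(v_a)$ be the actions played after $h$, and compute $\pi$ and $D$ at the point $z_h+\xi$. Since $h$ can be extended and is a maximizer, Lemma~\ref{lem:frame}(c) gives $\|D\|_1\le\mu$. Let $E$ be a set of $\lceil d/2\rceil$ pairs that each have mass at most $2/d$. We say that $\xi$ \emph{admits the label} $(v,E)$. There are at most $n^k2^d$ labels. The points of $Q$ that admit a given label form a closed set, and these sets cover $Q$.

Fix a label and let $\Gamma$ be its set. We show that $\Gamma$ is thin in $|E|$ directions. For $y\in\R^d$ supported on $E$, put $Ay:=(y,(\ip{v_a}y)_a)$, and note that $\|Ay\|_\infty=\|y\|_\infty$. Take $\xi\in\Gamma$ with its maximizer $h$, and consider $y\mapsto\phi(z_h+\xi+Ay)$ for $\|y\|_\infty\le\rho$. Its gradient at zero is $D$ restricted to $E$. Its Hessian is $I/(\sigma d)$ minus $\theta$ times the covariance of $v_a|_E$, under the distribution $\pi$ at the shifted point. That covariance is at most the diagonal matrix of the masses, whose entries are at most $e^{2\theta\rho}\cdot2/d\le4/d$. So the Hessian is at least $I/(2\sigma d)$, and
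\[
V(\xi+Ay)\ge V(\xi)-\mu\rho+\frac{\|y\|_2^2}{4\sigma d}.
\]
If $\xi+Ay$ also lies in $\Gamma$, the same inequality holds with the two points exchanged. Adding the two gives
\[
\|y\|_2\le r:=\sqrt{4\sigma d\mu\rho}=\rho\sqrt{2048\,\eps d}.
\]

Let $U\subseteq[0,\rho]^E$ be a maximal set whose pairwise Euclidean distances exceed $r$. Balls of radius $r$ around $U$ cover this cube, and each has volume at most $(r\sqrt{2\pi e/|E|})^{|E|}$. Hence $|U|\ge(C_1\eps)^{-d/4}$ for a universal constant $C_1$. The translates $\Gamma+Ay$ for $y\in U$ are disjoint and lie in $2Q$, so $|U|\operatorname{vol}(\Gamma)\le2^{d+k}\operatorname{vol}(Q)$. Summing over the labels gives
\[
(C_1\eps)^{-d/4}\le4^d(2n)^k .
\]
Taking logarithms proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:hp}]
By Lemmas~\ref{lem:switch} and~\ref{lem:volume}, there is a positive integer $m=\Omega\big(\frac{n\log(1/\eps)}{\log n}+\frac n{\eps^2S}\big)$ such that every $S$-budget algorithm of size at most $m$ has a bad history. Take an algorithm of size $k$ that satisfies~\eqref{eq:hp}, and freeze each strategy after its $S$th switch. This preserves~\eqref{eq:hp}. The $\min(m,k)$ heaviest strategies have total weight at least $\min(m/k,1)$. Condition the mixture on them and apply Lemma~\ref{lem:frame}(a). This gives $\delta\ge c_0\min(m/k,1)$. Since $\delta<c_0$, we get $k\ge c_0m/\delta$.
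\end{proof}

\begin{remark}\label{rem:entropy}
The proof shows that any $m$ strategies have total weight at most $\delta/c_0$. So every strategy outside the $m$ heaviest has weight at most $\delta/(c_0m)$, and the entropy of the mixture is at least $(1-\delta/c_0)\log_2(c_0m/\delta)$ bits.
\end{remark}

\subsection{Two rounding lemmas}\label{sub:round}

All of our algorithms work in epochs. At the start of an epoch they place every strategy afresh, and during the epoch they move only a selected few. The first lemma handles the placement. A \emph{ladder with base $u$} is a possibly empty list of sizes $u(1+1/n)^j$, $0\le j<J$. Its total $M$ satisfies
\begin{equation}\label{eq:ladder}
u+M/n=u(1+1/n)^J .
\end{equation}

\begin{lemma}[Placement]\label{lem:pack}
Suppose that a collection of items consists of a ladder with base $u$ and total $M$, and of further items of size at most $u+M/n$. Let $b_1,\dots,b_n\ge0$ sum to the total size of the collection. Then the items can be placed so that each action $i$ receives at most $b_i+u$.
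\end{lemma}
\begin{proof}
Give action $i$ capacity $b_i+u$. Place the further items first, and then the ladder from the top down. At each step the total free capacity is $nu$ plus the total size of the unplaced items. By~\eqref{eq:ladder}, this is at least $n$ times the size of the current item. So the item fits somewhere.
\end{proof}

The second lemma handles the moves within an epoch. Like the rounding of \citet{CM}, it uses hysteresis. Each action $i$ in some set has a \emph{reserve} of items and a real \emph{surplus} $\Delta_i$. The surpluses always sum to zero, and are changed from time to time by external updates. After each update we \emph{rebalance at scale $\nu$}: while some $\Delta_i>2\nu$, we remove an item from the reserve of $i$ and send it to an action $j$ with $\Delta_j<0$. This transfers the item's current size from $\Delta_i$ to $\Delta_j$. The item does not join the reserve of $j$, so it moves only once.

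\begin{lemma}[Rebalancing]\label{lem:rebalance}
Suppose that the initial surpluses and the sizes of all reserve items are at most $\nu$. If rebalancing ever finds the reserve of $i$ empty, then the external increases of $\Delta_i$ so far exceed the total size sent from $i$ by more than $\nu$.
\end{lemma}
\begin{proof}
The quantity $\max(\Delta_i-\nu,0)$ starts at zero. An arrival leaves it at zero, and a departure lowers it by the size sent. It exceeds $\nu$ whenever a departure is called for.
\end{proof}

\subsection{High-probability algorithm with few strategies}\label{sub:alg}

\paragraph{Proof idea.}
Each strategy has a score that grows exponentially with its regret relative to Hedge. We place the strategies so that the total score stays bounded, which means that few scores are large. This is the method of pessimistic estimators \citep{Rag}, with the product update of \citet{CMS}. Keeping the total bounded requires fine adjustments, which a few strategies with comparable scores cannot make. We obtain them by capping the influence of the \emph{worst} strategies at small values of our choice. We give up control over the regret of these strategies, but they make up less than a $\delta$ fraction.

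\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:hp}]
Set
\[
\theta:=\frac{2\log(4n/\delta)}{\eps T},\quad B:=\left\lceil\frac{4T}S\right\rceil,\quad
\beta:=12\theta B,\quad u:=\frac k{4n\theta T},\quad N:=\left\lceil\frac{2\beta k}u\right\rceil .
\]
The hypotheses give $S\ge4$, $\beta\le1$, $\theta\le\eps/4$ and $N=\lceil96n\theta^2TB\rceil<k$. Let $q_t$ be Hedge with rate $\theta$. Each strategy $a$ has a \emph{score} $W_a$, initially $1$. After it plays $i_{a,t}$, its score is multiplied by
\[
1+\theta\left(\ell_t(i_{a,t})-\ip{q_t}{\ell_t}\right).
\]
Fix a list of $k$ \emph{caps}: first $N$ copies of $u$, and then a ladder with base $u$ and length $k-N$. Each strategy holds one cap $\kappa_a$, and its \emph{stake} is $s_a:=\min(W_a,\kappa_a)$. Define
\[
\Psi:=\sum_aF_{\kappa_a}(W_a),\qquad F_\kappa(W):=\int_0^W\min(1,\kappa/y)\,dy .
\]
Initially $\Psi\le k$, and the total stake $\Sigma:=\sum_as_a$ is always at most $\Psi$. The \emph{target} of action $i$ is $b_i:=\Sigma q_t(i)$. Its surplus $\Delta_i$ is the total stake on $i$ minus $b_i$. We will ensure that $\Delta_i\le4u$ for all $i$ whenever an iteration is played.

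\textbf{The potential stays small.} Each $F_\kappa$ is concave, and $WF_\kappa'(W)=\min(W,\kappa)$. So an iteration increases $\Psi$ by at most
\[
\theta\sum_as_a\left(\ell_t(i_{a,t})-\ip{q_t}{\ell_t}\right)=\theta\sum_i\Delta_i\ell_t(i)\le4\theta nu=k/T .
\]
Divide time into epochs of length $B$. At the start of each epoch, sort the strategies by decreasing score and hand out the caps in increasing order. For $W\ge W'$, the difference $F_\kappa(W)-F_\kappa(W')$ is nondecreasing in $\kappa$. By an exchange argument, this assignment of caps minimizes $\Psi$, so it does not increase $\Psi$. Thus $\Sigma\le\Psi\le2k$ for as long as the bound on the surpluses has held.

\textbf{Start of an epoch.} The strategies with $W_a\ge\kappa_a$ form a prefix of the sorted order. If this prefix has length less than $N$, then all stakes are at most $u$, and we call all strategies \emph{small}. Otherwise it has length $N+J$ for some $J\ge0$, and we call the first $N$ strategies small. In this case the next $J$ stakes form a ladder, and all later stakes are below $u(1+1/n)^J$.

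In both cases the small strategies have total stake at least $\beta\Sigma$, since $\beta\le1$ and $Nu\ge2\beta k$. Write $b_i^0$ for the current targets. Greedily give each action $i$ a reserve of small strategies with total stake between $\beta b_i^0-u$ and $\beta b_i^0$, and place them on $i$. By~\eqref{eq:ladder}, the stakes of the remaining strategies satisfy the hypothesis of Lemma~\ref{lem:pack}, with an empty ladder in the first case. Place them so that every surplus is at most $u$.

\textbf{During an epoch.} Between iterations, rebalance at scale $\nu=2u$, using stakes as sizes. One iteration multiplies each stake by a factor in $[1-\theta,1+\theta]$, and each $q_t(i)$ by a factor in $[e^{-\theta},e^\theta]$. Since $\theta B\le1/12$, each stake stays within a factor $2$ of its value at the start of the epoch, and $b_i\le2b_i^0$. An iteration therefore raises $\Delta_i$ by at most
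\[
\theta(b_i+4u)+2\theta b_i\le6\theta b_i^0+4\theta u .
\]
Over the epoch these increases total at most $\beta b_i^0/2+u/3$. If the reserve of $i$ is empty, the stake sent from $i$ is at least $(\beta b_i^0-u)/2$. The difference is less than $\nu$. By Lemma~\ref{lem:rebalance}, rebalancing always succeeds, and it restores $\Delta_i\le4u$.

\textbf{Switches and regret.} Each strategy switches at most twice per epoch, and $2\lceil T/B\rceil\le S$. Since $\delta k\ge16n$, we have $4/(\delta u)\le\theta T$. So the number of caps below $4/\delta$ is at most
\[
N+1+2n\log(\theta T)=O\left(n\log\frac\Lambda\eps+\frac{n\Lambda^2}{\eps^2S}\right),
\]
which is at most $\delta k/2$ by the choice of $k$. Since $\Sigma\le2k$, at most $\delta k/2$ strategies have both cap and score at least $4/\delta$. Hence all but $\delta k$ strategies finish with $W_a<4/\delta$. For each of these, $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$ and~\eqref{eq:hedge} give
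\[
\Reg\le\frac{\log(4/\delta)}\theta+\theta T+\frac{\log n}\theta+\frac{\theta T}8\le\eps T .\qedhere
\]
\end{proof}

\section{Switching-budget PFE}\label{sec:budget}

For expected regret, the bounds match up to a constant factor.

\begin{theorem}\label{thm:budget}
Let $C\big(\sqrt{(\log n)/T}+(\log n)/S\big)\le\eps\le1/C$. The least size of an $S$-budget algorithm with $\E[\Reg]\le\eps T$ is
\[
\Theta\left(n\log\frac1\eps+\frac n{\eps^2S}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $k\ge C'n\log(2S)$ for a large enough constant $C'$. The minimax expected regret of $S$-budget algorithms of size at most $k$ is
\[
\Theta\left(\min\left\{T,\ \sqrt{T\log n}+\frac{T\log n}S+T\sqrt{\frac n{kS}}\right\}\right).
\]
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:budget} with $\eps T$ equal to a large multiple of the displayed sum. If this $\eps$ exceeds $1/C$, use $\Reg\le T$ instead. For the lower bound, \eqref{eq:AT} gives the first two terms. Now let $\eps$ be a small multiple of $\sqrt{n/(kS)}$. If $\eps<T^{-1/2}$, the first term dominates the third. Otherwise Lemmas~\ref{lem:switch} and~\ref{lem:frame}(a) give the third term.
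\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:budget}]
Lemmas~\ref{lem:frame}(a) and~\ref{lem:switch} give $k=\Omega(n/(\eps^2S))$. The next lemma gives the other term.
\end{proof}

\begin{lemma}\label{lem:cover}
If $\eps\le1/4$, every algorithm with $\E[\Reg]\le\eps T$ has size $k\ge\frac{n-1}4\log\frac1{4\eps}$.
\end{lemma}
\begin{proof}
Fix a distribution $q$ on the actions. Let $p_t$ be the law of $i_t$, and set $\ell_t(i):=\mathbf 1(p_t(i)>q(i))$. Then $\E[\Reg]\ge\sum_t\ip{p_t-q}{\ell_t}=\frac12\sum_t\|p_t-q\|_1$. So some placement of the strategies has a law $p$ with $\|p-q\|_1\le2\eps$.

Let $m(y)$ be the total weight of the strategies of weight at most $y$. For $y\le2/(n-1)$, choose $q$ equal to $y/2$ on each of the first $n-1$ actions. If such an action holds a strategy of weight above $y$, it contributes at least $y/2$ to $\|p-q\|_1$. Otherwise it contributes at least $y/2$ minus the weight that it holds. Hence $2\eps\ge(n-1)y/2-m(y)$. It follows that $m(y)\ge(n-1)y/4$ for $\frac{8\eps}{n-1}\le y\le\frac2{n-1}$, and
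\[
k\ge\int_0^\infty\frac{m(y)}{y^2}\,dy\ge\frac{n-1}4\log\frac1{4\eps}.\qedhere
\]
\end{proof}

The proof also shows that some weight is at most $8\eps/(n-1)$. Equal weights would therefore force $k=\Omega(n/\eps)$, and so the remaining algorithms use unequal weights.

\subsection{Upper bound}

We specify only the weights of the \emph{mobile} strategies, which may move within an epoch. The next lemma supplies the others.

\begin{lemma}\label{lem:complete}
Let $u\le1/(4n)$. Suppose that the mobile weights are each at most $1/(4n)$ and sum to at most $1/2$. They can be extended to a probability vector by a ladder with base $u$ and length $O(n\log\frac1{nu})$, together with $4n$ equal weights, so that the following holds. For any distribution $q$, any placement of some mobile strategies with weight at most $q_i$ on each action $i$ extends to a placement of all strategies with weight at most $q_i+u$ on each action $i$.
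\end{lemma}
\begin{proof}
Take the shortest ladder with total $M\ge1/4$. By~\eqref{eq:ladder}, it has the stated length and $M\le\frac14+u+\frac1{4n}\le\frac12$. Divide the remaining probability into $4n$ equal parts. Every weight outside the ladder is at most $1/(4n)\le M/n$, so Lemma~\ref{lem:pack} applies to the unplaced strategies.
\end{proof}

Tracking Hedge would lose a factor $\log n$ in the size. We avoid this with an implicitly normalized forecaster in the sense of \citet{AB}. It learns slowly on the many actions of small probability. It learns faster on the few actions of large probability, which can be served by heavier strategies.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:budget}]
Let $r^*$ be the least nonnegative integer with $2^{r^*}\ge\log n$, and set
\[
\eta:=\frac{24}{\eps T},\qquad\gamma:=2^{r^*}\eta,\qquad B:=\left\lceil\frac{4T}S\right\rceil,\qquad u:=\frac\eps{12n}.
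\]
The hypotheses give $S\ge4$, $\gamma\le\eps/6$ and $\gamma B\le1/32$. Epochs have length $B$.

\textbf{Step 1: The distribution at the start of an epoch.}
For $y>0$ define
\[
r(y):=\min\{r^*,\lfloor\log_{16}\max(1,ny)\rfloor\},\qquad v(y):=\eta2^{r(y)}y,\qquad f(y):=\int_{1/n}^y\frac{dz}{v(z)} .
\]
Let $\psi:=f^{-1}$ and $P(z):=\int_{-\infty}^z\psi$, so that $P''=v(\psi)$ almost everywhere. For a vector $L$ of cumulative losses put
\[
\Phi(L):=\max_{\lambda\in\R}\Big\{\lambda-\sum_iP(\lambda-L_i)\Big\}.
\]
At the maximizer, $q_i:=\psi(\lambda-L_i)$ is a probability vector. Taking $\lambda=0$ shows that $\Phi(0)\ge-1/\eta$. Since $q_i\le1$, we also have $\Phi(L)\le\lambda\le\min_iL_i+f(1)$. Finally $f(1)\le\sum_{r\ge0}\frac{\log16}{\eta2^r}+\frac{\log n}\gamma\le7/\eta$. Thus
\begin{equation}\label{eq:range}
\Phi(L)-\Phi(0)\le\min_iL_i+8/\eta .
\end{equation}

Fix an epoch, with $L,\lambda,q$ taken at its start and with total loss vector $X\in[0,B]^n$. Put $v_i:=v(q_i)$, and let $\bar X$ be the $v$-weighted mean of $X$. Let $\Lap$ be the Laplacian of the complete graph with edge weights $v_iv_j/\sum_lv_l$, so that $X^\top\Lap X=\sum_iv_i(X_i-\bar X)^2$. Within distance $B$ of $\lambda-L_i$ we have $\psi\le e^{\gamma B}q_i\le2q_i$, and hence $P''\le4v_i$. Using $\lambda+\bar X$ in the definition of $\Phi(L+X)$ and expanding $P$ to second order gives
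\begin{equation}\label{eq:stab}
\Phi(L+X)\ge\Phi(L)+\ip qX-2X^\top\Lap X .
\end{equation}

\textbf{Step 2: The target within an epoch.}
Number the iterations of the epoch from $1$, and let $X_t$ be the sum of its first $t$ loss vectors. The target in iteration $t$ is $p_t:=q-4\Lap X_{t-1}$. Expanding $X^\top\Lap X$ gives
\[
\sum_t\ip{p_t}{\ell_t}=\ip qX-2X^\top\Lap X+2\sum_t\ell_t^\top\Lap\ell_t .
\]
Also $\ell_t^\top\Lap\ell_t\le\sum_iv_i\le\gamma$. By~\eqref{eq:range} and~\eqref{eq:stab}, the targets have regret at most $8/\eta+2\gamma T\le2\eps T/3$ over the whole game.

\textbf{Step 3: Tracking the target.}
Write $\Lap=\sum_{r=0}^{r^*}\Lap_r$, where $\Lap_r$ contains the edges with $\min(r(q_i),r(q_j))=r$. These edges lie inside $A_r:=\{i:r(q_i)\ge r\}$, and $|A_r|\le16^{-r}n$. The weighted degree of $i$ in $\Lap$ is at most $v_i$. So its degrees $d_{r,i}$ in the graphs $\Lap_r$ satisfy
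\[
\sum_id_{r,i}\le2\sum_{i:\,r(q_i)=r}v_i\le2^{r+1}\eta,\qquad\sum_rd_{r,i}\le\gamma q_i .
\]
For each $r$, create once and for all $\lfloor2^{r+3}\eta B/u_r\rfloor$ mobile strategies \emph{of type $r$}, each of weight $u_r:=\min\{4^ru,1/(4n)\}$. Their total weight is at most $16\gamma B\le1/2$, and their number is at most $16\eta B/u+2n$. After applying Lemma~\ref{lem:complete}, the size is $O(n\log\frac1\eps+\frac n{\eps^2S})$.

At the start of an epoch, give action $i$ a reserve of $\lfloor4Bd_{r,i}/u_r\rfloor$ strategies of each type $r$. By the degree bounds there are enough of them, and they put weight at most $4\gamma Bq_i\le q_i$ on $i$. Place all other strategies by Lemma~\ref{lem:complete}.

For $i\in A_r$, let the type-$r$ surplus be $4(\Lap_rX_t)_i$ plus the net weight of type $r$ that has entered $i$ since the start of the epoch. These surpluses sum to zero over $A_r$. Between iterations, rebalance each type $r$ within $A_r$ at scale $u_r$. The external increases at $i$ total at most $4Bd_{r,i}$, and the reserve weighs more than $4Bd_{r,i}-u_r$. So rebalancing succeeds by Lemma~\ref{lem:rebalance}.

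The weight on action $i$ in iteration $t$ is therefore at most $p_t(i)+u+\sum_{r:\,i\in A_r}2u_r$. The expected loss exceeds $\ip{p_t}{\ell_t}$ by at most
\[
nu+2\sum_r16^{-r}n\cdot4^ru\le4nu=\eps/3 .
\]
With Step 2 this gives $\E[\Reg]\le\eps T$. Each strategy switches at most $2\lceil T/B\rceil\le S$ times.
\end{proof}

\section{Switching-cost PFE}\label{sec:cost}

With costs in place of budgets, limited switching needs no more strategies than unlimited switching, up to a constant factor.

\begin{theorem}\label{thm:cost}
Let $c\ge1$ and $C\sqrt{(c\log n)/T}\le\eps\le1/C$. The least size of an algorithm with $\E[\Reg+c\cdot\Sw]\le\eps T$ is $\Theta(n\log\frac1\eps)$. The upper bound is attained by a mixture with entropy at most $\log_2n+O(1)$ bits.
\end{theorem}

A distribution with entropy $H$ can be sampled with fewer than $H+2$ fair coin tosses on average \citep{KY}. So the average number of tosses does not depend on $T$, in contrast with Remark~\ref{rem:entropy}. The lower bound is Lemma~\ref{lem:cover}, and the rest of this section proves the upper bound.

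\subsection{A binary counter that pays for its carries}

For two actions, it is natural to write the probability of one action in binary, with a few strategies per digit. The difficulty is the carries. Every digit can cost as much in switching as the lowest digit does, which loses a logarithmic factor. However, a carry into a high digit occurs only after a long trend in the losses. A small bet that trends continue earns enough to pay for it.

Consider tokens of various sizes, each lying on the left or on the right. Numbers $x_1,\dots,x_B\in[-1,1]$ arrive one at a time, with partial sums $X_t$. After each arrival we may move tokens. Let $H_t$ be the net size moved from left to right after $t$ arrivals, so $H_0=0$. Let $\mathrm{Move}$ be the total size of all moves.

\begin{lemma}\label{lem:counter}
Let $0<\lambda\le1$ and $J:=\lfloor\log_2(\lambda B)\rfloor$. If $J\ge0$, start each side with two tokens of each size $2^j$, $0\le j\le J$, and with $4(J+1)$ further tokens of size $1$. If $J<0$, use no tokens. Then each side starts with total size at most $8\lambda B$, and the tokens can be moved online so that
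\[
\sum_{t=1}^BH_{t-1}x_t-\mathrm{Move}\ge\frac\lambda2X_B^2-24B .
\]
\end{lemma}
\begin{proof}
If $J<0$, then $\lambda X_B^2\le B$ and there is nothing to prove. Let $J\ge0$. The bound on the total size follows from $J+1\le2^J\le\lambda B$.

Put $Y_t:=\lambda X_t$. For $0\le j\le J+1$, let $Z^j$ start at zero and jump by $2^j$ toward $Y_t$ whenever $|Y_t-Z^j|\ge2^j$. Let $N_j$ be its number of jumps, and let $U^j_t:=Y_t-Z^j_t$ after any jump at time $t$. Then $|U^j_t|<2^j$, and $Z^{J+1}$ never moves. Also $2^jN_j\le B$, because $|U^j|$ rises by at most $1$ per arrival and falls by $2^j$ at each jump. We maintain
\[
H_t:=Z^0_t+\lfloor M_t\rfloor,\qquad M_t:=4\sum_{j=0}^J2^{-j}U^j_t .
\]

We have $Z^0=\sum_{j\le J}(Z^j-Z^{j+1})$, and the $j$th summand is $2^j$ times an integer in $[-2,2]$. The four tokens of size $2^j$ represent this summand. Their moves, over all $j$, have total size at most $2\sum_j2^jN_j$. The further tokens represent $\lfloor M_t\rfloor$, which is possible since $|M_t|<4(J+1)$. Their moves have total size at most $B+4\sum_j2^{-j}(B+2^jN_j)\le17B$. Hence
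\begin{equation}\label{eq:move}
\mathrm{Move}\le2\sum_j2^jN_j+17B .
\end{equation}

The square $(U^j_{t-1}+\lambda x_t)^2$ equals $(U^j_t)^2$ if $Z^j$ does not jump at time $t$, and is at least $(U^j_t)^2+4^j$ if it does. Summing over $t$ gives $2\lambda\sum_tU^j_{t-1}x_t\ge4^jN_j-\lambda^2B$. As $\lambda\le1$, it follows that $\sum_tU^j_{t-1}x_t\ge(4^jN_j-B)/2$, and so
\[
\sum_tM_{t-1}x_t\ge2\sum_j2^jN_j-4B .
\]
Similarly $\sum_tY_{t-1}x_t\ge(\lambda X_B^2-B)/2$. Finally $|H_t-Y_t-M_t|\le2$. Combining these three bounds with~\eqref{eq:move} proves the lemma.
\end{proof}

\subsection{From two actions to many}

We run one counter on each edge of a sparse graph on the actions. The graph comes from the following case of Theorem~1.1 of \citet{BSS}: every weighted graph on $n$ vertices with Laplacian $\Lap$ has a reweighted subgraph with at most $4n$ edges whose Laplacian $\Lap'$ satisfies $\Lap\preceq\Lap'\preceq9\Lap$.

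\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cost}]
It suffices to construct, for every horizon $T$ and integer $B\ge2$, an algorithm of size $O(n\log B)$ and entropy at most $\log_2n+O(1)$ with
\begin{equation}\label{eq:unit}
\E[\Reg+\Sw]=O(B\log n+T/B).
\end{equation}
Indeed, running it on blocks of $\lceil c\rceil$ iterations, with losses divided by $\lceil c\rceil$, gives switching-cost regret $O(cB\log n+T/B)$. This is at most $\eps T$ when $B$ is a suitable constant multiple of $1/\eps$.

\textbf{Weights.} Let $\eta:=1/(600B)$, $u:=2\eta/n$ and $J^*:=\lfloor\log_2B\rfloor$. Create $36n$ mobile strategies of weight $2^ju$ for each $0\le j\le J^*$, and $72n(J^*+1)$ further ones of weight $u$. These suffice for $9n$ counters, where a token of size $s$ is a strategy of weight $su$. Each weight is at most $Bu\le1/(4n)$, and the total is at most $144nBu<1/2$. Complete the weights by Lemma~\ref{lem:complete}. The size is $O(n\log B)$.

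The entropy equals $\log_2n+\sum_aw_a\log_2\frac1{nw_a}$. The further strategies of weight $u$ contribute $O((\log B)^2/B)$ to the sum. Among the rest, all weights are at most $1/n$, and each interval $(2^{-j-1}/n,2^{-j}/n]$ contains $O(n)$ of them. They contribute $O(\sum_j(j+1)2^{-j})=O(1)$.

\textbf{One epoch.} Use epochs of length $B$, padding the last with zero losses. Let $L$ be the cumulative loss at the start of an epoch, and let $q$ be the corresponding Hedge distribution with rate $\eta$. The variance $\Var_q(X)=\sum_{i<j}q_iq_j(X_i-X_j)^2$ is a Laplacian form. So there are at most $4n$ edges $e=ij$, with weights $g_e>0$, such that for all $X$
\[
\Var_q(X)\le\sum_{e=ij}g_e(X_i-X_j)^2\le9\Var_q(X).
\]
Taking $X$ to be the indicator of $i$ shows that the weighted degree of $i$ is at most $9q_i$. In particular $\sum_eg_e\le9/2$. Split each edge into $\lceil ng_e\rceil$ equal parallel edges. Now there are at most $9n$ edges, each with $g_e\le1/n$.

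On each edge $e=ij$, run Lemma~\ref{lem:counter} with left side $i$, right side $j$, $\lambda=ng_e$ and $x_t=\ell_t(i)-\ell_t(j)$. The counters initially put weight at most $8nBu\cdot9q_i\le q_i$ on action $i$. Place all other strategies by Lemma~\ref{lem:complete}.

Let $X$ be the total loss vector of the epoch. If nothing moved, the expected loss would be at most $\ip qX+nuB$. Each counter lowers this by $u\sum_tH_{t-1}x_t$, and adds at most $u\cdot\mathrm{Move}$ expected switches. The placement at the start adds at most one switch. Since $u\lambda/2=\eta g_e$ and $nuB=1/300$, the expected loss plus the expected number of switches in the epoch is at most
\[
\ip qX-\eta\sum_{e=ij}g_e(X_i-X_j)^2+O(1)\le\ip qX-\eta\Var_q(X)+O(1).
\]

\textbf{Summing over epochs.} Let $\Phi(L):=-\eta^{-1}\log\sum_ie^{-\eta L_i}$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\ip qX-\eta\Var_q(X)\le\Phi(L+X)-\Phi(L)$. These increments sum to at most the loss of the best action plus $(\log n)/\eta$. This proves~\eqref{eq:unit}.
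\end{proof}

\section{Failure of duality between switching costs and switching budgets}\label{sec:duality}

For $S\le\sqrt{T\log n}$, \citet{AT} match the budget $S$ with the cost $c=(T\log n)/S^2$. With free randomness, both problems have regret of order $(T\log n)/S$. Suppose that $S/\log n$ is large, and let $\eps T$ be a large constant times this rate. By Theorems~\ref{thm:budget} and~\ref{thm:cost}, the sizes needed are
\[
\Theta\left(n\log\frac S{\log n}\right)\ \text{ with costs},\qquad
\Theta\left(n\log\frac S{\log n}+\frac{nS}{\log^2n}\right)\ \text{ with budgets}.
\]
For fixed $n$, the second is exponential in the first. A strategy of small weight can switch very often at little expected cost, but a budget restricts it as much as any other strategy.

The separation can also be stated in terms of regret. Fix $n$, and let the size be a large constant times $\log T$. A unit switching cost then allows regret $O(\sqrt T)$. By Corollary~\ref{cor:rate}, the matching budget $S=\Theta(\sqrt T)$ has minimax regret $\Theta(T^{3/4}/\sqrt{\log T})$.

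Finally, \citet{AT} contrast the phase transition of PFE at $S=\sqrt{T\log n}$ with the steady decay $\tilde\Theta(T\sqrt{n/S})$ for multi-armed bandits. Corollary~\ref{cor:rate} shows that this contrast depends on randomness. When $k$ is a large constant times $n\log T$, the full-information rate is $\tilde\Theta(T/\sqrt S)$ for all $S$, which is the bandit dependence on $T$ and $S$. As $k$ grows, the budget needed for regret $O(\sqrt{T\log n})$ falls as $nT/(k\log n)$, until it reaches $\sqrt{T\log n}$.

\section{Conclusions}

We determined how much randomization PFE needs when switching is limited: up to constant factors in the number of strategies for expected regret, and up to $O(\log\log(n/\delta))$ bits of seed for high-probability regret.

Several questions remain. The two bounds in Theorem~\ref{thm:hp} differ by a factor $O(\log^2(n/\delta))$, and the lower bound is proved only for $\delta$ below a small constant. Our algorithms simulate the whole mixture, and we do not know whether a single strategy can be computed in time polynomial in $n$ and the seed length. Finally, under bandit feedback one strategy cannot simulate the others, so the same questions for bandits will need different algorithms.

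\end{document}
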